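# The bias–discriminability law for optimal neural codes at high SNR, without a noise model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wei–Stocker law states that perceptual bias is proportional to the derivative of squared discriminability. Existing derivations optimize only the Fisher information of a neural code, and then assume a form for its noise. We show that Fisher information alone cannot give the law. On a circular stimulus space, a Bayesian observer who reports the posterior median can have any smooth leading-order bias, whatever the smooth prior and leading-order Fisher information. We then prove that optimality supplies what is missing. Fix a smooth positive prior and a smooth allocation of Fisher information on a closed manifold of any dimension, and let the signal-to-noise ratio $k$ grow. Among all codes that respect the allocation, those within $o(1/k)$ nats of the largest mutual information share one explicit leading-order bias. This holds after averaging over smooth windows, for each $L_r$ decoder with $1\le r\le2$. On the circle we prove the analogous result for observers that minimize $L_s$ error, for every $s>0$, with coefficients determined by a Schrödinger ground state. For a non-uniform prior on the circle, these biases obey the Wei–Stocker law if and only if Fisher information is allocated as a power of the prior.

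## 1 Introduction

Two basic measurements in psychophysics are the bias $b(x)=\mathbb E[\hat x|x]-x$ of a percept and the discriminability $D(x)$, the smallest reliably detected change in the stimulus. Wei and Stocker [1] reported that across many tasks

$$b(x)\propto \frac{d}{dx}D(x)^2, \tag{1}$$

and explained this by efficient coding. Morais and Pillow [2] extended the explanation to all *power-law efficient codes*, whose Fisher information $J(x)$ is proportional to a power $p(x)^q$ of the prior.

These explanations have a gap, which is visible in [2]. Efficient coding is used to choose $J$, but $J$ does not specify an encoder, so one is picked for convenience. The choice matters. Two encoders in [2] share their leading-order Fisher information, yet their posterior modes obey (1) with slopes $-\frac12-\frac1q$ and $\frac14-\frac1q$. Is the law a consequence of efficient coding, or of the noise models that have been attached to it?

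Here we answer this question by optimizing the entire encoding distribution, with the true mutual information or the true estimation error as the objective. No parametric form is imposed. The response may be a spike train, a discrete label or a continuous vector.

We first review earlier derivations (Section 2). We then show that the prior and the Fisher information leave the bias undetermined (Section 3). Our main theorems show that at high signal-to-noise ratio (SNR), all sufficiently near-optimal codes have the same bias (Section 4). From them we obtain the law, its converse, its slope and its multidimensional form (Section 5). Proofs are in the Supplementary Materials.

## 2 Earlier derivations of the law

A Bayesian observer encodes $x$ into a response $y\sim p(y|x)$ and decodes it from the posterior. The $L_r$ decoder minimizes the posterior expectation of $|\hat x-x|^r$, so $r=1$ gives the median and $r=2$ the mean. As in [2, 3], we measure discriminability by $D^2=1/J$. Optimizing high-SNR approximations to information or error yields $J\propto p^q$ [2, 4–6].

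Known expressions for the bias take the form

$$b\approx A\,\frac{(\log p)'}{J}+B\Big(\frac1J\Big)'. \tag{2}$$

Wei and Stocker [1, 7] assumed Gaussian noise in a warped sensory coordinate. For that model Hahn and Wei [8] obtained $A=1$, with $B=(r+2)/4$ for $L_r$ decoders and $B=1/4$ for the mode. Prat-Carrabin and Woodford [9] obtained $A=B=1$ for the posterior mean when the response consists of many independent signals. Such expansions for regular parametric models go back to Hartigan [10].

All of these results start from a prescribed class of encoders. Removing that assumption is delicate because bias is a second-order effect. At SNR $k$, errors have size $k^{-1/2}$ and bias has size $k^{-1}$. A skewness of size $k^{-1/2}$ is invisible to leading-order efficient coding, but it moves the median by as much as the whole bias. We must therefore identify the next-order shape of every near-optimal posterior.

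## 3 Codes with a given allocation of Fisher information

The stimulus space $\mathcal X$ is a closed connected manifold of dimension $d$. The basic case is the circle $\mathbb R/2\pi\mathbb Z$, as for orientation or hue. There $|\cdot|$ is circular distance and signed differences lie in $(-\pi,\pi]$. The prior $p$ is smooth and positive. An *allocation* is a smooth Riemannian metric $g$, which on the circle is a positive function such as $p^q$.

A *code* is a jointly measurable density $p(y|x)$ on any $\sigma$-finite standard Borel space, with $\sqrt{p(y|\cdot)}\in H^1(\mathcal X)$ for almost every $y$. Its Fisher information is

$$J(x)=4\int \nabla\sqrt{p(y|x)}\otimes\nabla\sqrt{p(y|x)}\,dy .$$

The code is *admissible at SNR $k$* if $J\le kg$ almost everywhere. Its *shortfall* is

$$\Gamma=\sup_{\text{admissible codes}}I(X;Y)-I(X;Y).$$

We will not need the supremum to be attained.

**Theorem 1** (Fisher information does not determine bias). *On the circle, fix $p$, $g$, $r\in[1,2)$ and any smooth function $b_0$. There are admissible codes with $J=kg\,(1-O(1/k))$ and $\Gamma=O(1/k)$ whose $L_r$ decoder satisfies $k\,b\to b_0$ uniformly.*

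These codes meet the usual asymptotic criteria for efficiency, yet their biases need have no relation to discriminability. Any stronger notion of optimality therefore has to resolve differences smaller than $1/k$ nats. We now show that this resolution is enough.

## 4 Deriving the bias from optimality

### 4.1 Information-maximizing codes

The observer reports a smooth feature $f(x)$, which is real-valued or circle-valued. Let $\hat f(y)$ minimize the posterior expectation of $|\hat f-f(X)|^r$, and let $b(x)=\mathbb E[\hat f-f(x)\,|\,x]$.

Write $w=p/\sqrt{\det g}$ for the prior density relative to Riemannian volume. The gradient $\nabla$, Hessian $\nabla^2$, Laplacian $\Delta$ and volume are those of $g$. Where $\nabla f\neq0$, put $n=\nabla f/|\nabla f|$ and

$$b_*=\Delta f+\langle\nabla f,\nabla\log w\rangle+\frac{r-2}{2}\,\nabla^2f(n,n). \tag{3}$$

**Theorem 2** (Bias of infomax codes). *Let $1\le r\le 2$, and let $U$ be a compact set on which $\nabla f\ne0$. For all large $k$ and every admissible code, the following hold with $\tau=k\Gamma+k^{-1/2}$.*

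*(a) The allocation is used up to an error $\mathbb E\operatorname{tr}_g(g-J/k)\le C\tau/k$.*

*(b) For every smooth $\xi$ supported in $U$,*

$$\Big|\int \xi\,(kb-b_*)\,w\Big|\le C_\xi\,(\sqrt\tau+\tau). \tag{4}$$

*(c) Along any sequence of codes with $\Gamma=O(k^{-1-\nu})$ for some $\nu>0$, we have $\int_U|kb-b_*|\to0$.*

*(d) On the circle with $f(x)=x$, if $\Gamma=o(k^{-3/2})$, then the conclusion of (c) also holds for the posterior mode, with $r=-1$ in (3).*

*The constants do not depend on $k$ or on the code.*

A shortfall of $o(1/k)$ thus fixes the leading-order bias. By Theorem 1, this condition cannot be relaxed to $O(1/k)$ when $r<2$.

On the circle, (3) is (2) with $A=1$ and $B=(r+2)/4$, the formula of [8]. What is new is that it holds for every near-maximizer of information. The proof shows that posteriors must be Gaussian in the geometry of $g$, to an accuracy that rules out the relevant skewness. In this sense the noise model of Wei and Stocker follows from information maximization.

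The link between mutual information, Fisher information and logarithmic Sobolev inequalities is due to Efroimovich [11]; see also [12]. We combine it with the stability theorem of Dolbeault, Esteban, Figalli, Frank and Loss [13], which we transfer to curved spaces using Perelman's entropy functional [14].

### 4.2 Error-minimizing codes

Now let $\mathcal X$ be the circle and fix $s>0$. An *observer* is an admissible code together with any estimator $\hat x(y)$. Its shortfall is

$$\Gamma_s=k^{s/2}\Big(\mathbb E|\hat x-X|^s-\inf_{\text{observers}}\mathbb E|\hat x-X|^s\Big).$$

Let $u>0$ be the normalized ground state of $H=-d^2/dt^2+|t|^s$ on the line, with eigenvalue $E$. Define

$$K=\int u'^2,\qquad M=\int t^2u^2,\qquad \Pi=\langle tu,(H-E)^{-1}tu\rangle,$$

where the inverse is taken on odd functions. Set

$$A_s=4KM,\qquad B_s=A_s+\frac{2K}{s+4}\Big[(s+2)(s-1)M-4sE\,\Pi\Big]. \tag{5}$$

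**Theorem 3** (Bias of $L_s$-optimal observers). *Let $b_*=A_s(\log p)'/g+B_s(1/g)'$. For all large $k$, every observer and every smooth $\xi$,*

$$\mathbb E\Big[1-\frac{J}{kg}\Big]\le \frac{C\tau}{k},\qquad \Big|\int\xi\,(kb-b_*)\,p\,dx\Big|\le C_\xi(\sqrt\tau+\tau),$$

*where $\tau=k\Gamma_s+k^{-1/2}$. The constants do not depend on $k$ or on the observer.*

The connection between Fisher information and ground states is classical [15], and encoders have been optimized freely under Fisher costs in economics [16]. Theorem 3 requires the first correction to the ground state and a bound that forces every near-optimal observer to have it.

For $s=2$ we have $E=1$, $K=M=\frac12$ and $\Pi=\frac14$, so $A_2=B_2=1$. For $s=1$, $u$ is proportional to $\mathrm{Ai}(|t|-E)$ with $E\approx1.0188$. Standard Airy identities give $K=E/3$, $M=(8E^3+3)/(15E)$ and $\Pi=5E/9$. Hence $A_1\approx1.019$ and $B_1\approx0.705$.

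## 5 The law under different allocations, objectives and decoders

On the circle both theorems give $b_*=A(\log p)'/g+B(1/g)'$ with $A>0$. Since $D^2\approx1/(kg)$, the law (1) asserts that $b_*=\kappa\,(1/g)'$ for a constant slope $\kappa$.

**Corollary 1.** *For a non-uniform prior, the limiting bias obeys the law if and only if $g\propto p^q$ for some real $q\neq0$. The slope is then $\kappa=B-A/q$.*

Indeed, the law is equivalent to $A(\log p)'=(B-\kappa)(\log g)'$, and a non-uniform prior forces $B\ne\kappa$.

Morais and Pillow conjectured that any strictly monotone allocation $g=G(p)$ yields the law [2, eq. 18]. For the warped Gaussian model, the formula of [8] already contradicts this. Corollary 1 shows that optimizing the noise does not rescue the conjecture.

| Objective | Decoder | Slope when $g\propto p^q$ |
|---|---|---|
| Information | $L_r$, $1\le r\le2$ | $(r+2)/4-1/q$ |
| Information | Mode | $1/4-1/q$ |
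| $L_1$ error | Median | $\approx0.705-1.019/q$ |
| $L_2$ error | Mean | $1-1/q$ |

Of the two slopes for the mode in [2], information maximization selects $\frac14-\frac1q$.

### 5.1 Resource budgets and anti-Bayesian biases

The program in [2] constrains $\int J^\beta$ rather than $J$ itself. It predicts $q=1/(\alpha+\beta)$, where $\alpha=0$ for information and $\alpha=s/2$ for $L_s$ error. For $\beta\ge1$ our results apply to this program with neither the allocation nor the noise prescribed.

**Corollary 2.** *On the circle, let $\beta\ge1$ and $g=p^{1/(\alpha+\beta)}$. The bias conclusions of Theorems 2 and 3 remain true when admissibility is replaced by $\int J^\beta\,dx\le\int(kg)^\beta\,dx$. If $\beta>1$ and the shortfall tends to zero, then $J/k\to g$ in measure.*

For $L_s$ error, the slope in this setting is

$$\kappa=A_s\Big[-\beta+\frac{6-s-4sE\Pi/M}{2(s+4)}\Big]. \tag{6}$$

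Since $\Pi>0$, the fraction is less than $3/4$. Thus for every $s>0$ and $\beta\geq1$, the limiting bias of an optimal estimator is directed toward the prior. By contrast, an infomax code with a prescribed allocation $p^q$, $q>0$, has repulsive "anti-Bayesian" biases exactly when $q>4/(r+2)$.

### 5.2 Multidimensional stimuli

On a torus, let $\Sigma=(kg)^{-1}$ be the matrix of discrimination ellipsoids, and suppose $\det g\propto p^q$. For the coordinate $x^i$, the infomax bias $b_*/k$ in (3) becomes

$$b^i=\sum_j\Big[\partial_j\Sigma^{ij}-\frac1q\,\Sigma^{ij}\,\partial_j\log\det\Sigma+\frac{r-2}{4}\,\Sigma^{ij}\,\partial_j\log\Sigma^{ii}\Big]. \tag{7}$$

This is the multidimensional form of the law. It predicts the whole bias field from the discrimination ellipsoids and the two numbers $q$ and $r$. It is not the one-dimensional law applied to each coordinate. For example, a feature with a constant threshold is biased if the threshold of an orthogonal feature varies along it.

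## 6 Discussion

The bias–discriminability law does not follow from an allocation of Fisher information. For power-law allocations, it does follow from optimality of the whole code at high SNR. The bound (4) also works in reverse: a leading-order departure from the predicted bias shows that the code loses information of order at least $1/k$.

Morais and Pillow observed that different objectives can produce the same $q$, and asked what else could distinguish them. The slope sometimes can. With the median decoder, infomax and $L_1$-optimal codes have different slopes for every $q>0$, although the difference is small. With the mean decoder, infomax and $L_2$-optimal codes have the same slope.

Our results are asymptotic, and they assume smooth data on a stimulus space without boundary. Theorem 2 does not cover decoders with $r>2$, or the mode when $d>1$. Theorem 3 is one-dimensional and concerns window averages. For $\beta<1$, which includes the budget of Wei and Stocker, the theorems describe the best codes with a given power-law allocation. We do not claim that this allocation solves the budgeted problem.

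---

# Supplementary Materials

Throughout, $\varepsilon=k^{-1/2}$ is small. The positive constants $c,C$ are independent of $\varepsilon$, of the code and of base points. *Negligible* means $O(\varepsilon^N)$ for every $N$. We fix a sufficiently small radius $\varrho_0$, depending on $g$, $f$ and $U$. We also fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,\varrho_0/2]$ and $0$ on $[\varrho_0,\infty)$.

## 1 Posteriors of near-infomax codes

### 1.1 An identity for the mutual information

The square root of the posterior, $\psi_y=(p(y|x)w(x)/p(y))^{1/2}$, is a unit vector in $L^2(\mathrm{vol})$. With $R$ the scalar curvature, Perelman's functional at scale $\varepsilon^2/2$ is

$$\mathcal W(\psi)=\int\Big[2\varepsilon^2|\nabla\psi|^2+\frac{\varepsilon^2}{2}R\psi^2-\psi^2\log\psi^2\Big]-\frac d2\log(2\pi\varepsilon^2)-d .$$

The score has mean zero, so $4\,\mathbb E\int|\nabla\psi_Y|^2=\mathbb E\operatorname{tr}_gJ+\int|\nabla\log w|^2w$. Writing mutual information as prior entropy minus mean posterior entropy gives

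$$I(X;Y)=I_0-S-\mathbb E\,\mathcal W(\psi_Y),\qquad S=\tfrac12\mathbb E\operatorname{tr}_g(g-\varepsilon^2J). \tag{8}$$

Here

$$I_0=-\int w\log w+\frac d2\log\frac{k}{2\pi e}+\frac{\varepsilon^2}{2}\int(|\nabla\log w|^2+R)\,w$$

does not depend on the code, and admissibility gives $S\ge0$.

### 1.2 Stability

Let $G_a$ be the unit vector proportional to $\chi(\rho)e^{-\rho^2/4\varepsilon^2}$, where $\rho=\operatorname{dist}(a,x)$. Put $\delta(\psi)=\min_a\|\psi-G_a\|$.

**Proposition.** *Every nonnegative unit vector $\psi\in H^1(\mathcal X)$ satisfies $\mathcal W(\psi)\ge c\,\delta(\psi)^2-C\varepsilon^3$.*

Expansions of $\mathcal W$ on Gaussian test functions appear in [17]. We need a lower bound for all $\psi$.

*Step 1: flat space.* On $\mathbb R^d$, let $\gamma_\mu=(2\pi)^{-d/4}e^{-|t-\mu|^2/4}$, and let $W_0$ denote $\mathcal W$ with $\varepsilon=1$ and $R=0$. For a compactly supported unit vector $\psi\ge0$, integration by parts gives

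$$W_0(\psi)=2\int\gamma_\mu^2\,|\nabla(\psi/\gamma_\mu)|^2-\int\psi^2\log(\psi^2/\gamma_\mu^2). \tag{9}$$

Corollary 1.2 of [13], after rescaling, states that this log-Sobolev deficit is at least $c\inf_{\mu,\lambda}\|\psi-\lambda\gamma_\mu\|^2$. Since $\psi\ge0$, we can choose $\mu$ such that $\eta=\psi-\gamma_\mu$ satisfies $\|\eta\|^2\le CW_0(\psi)$.

We upgrade this to the unweighted $H^1$ norm. Let $F(z)=z^2\log z^2$. Then $-4\Delta\gamma_\mu-F'(\gamma_\mu)=c_d\gamma_\mu$ for a real constant $c_d$. Also $W_0(\gamma_\mu)=0$ and $\langle\gamma_\mu,\eta\rangle=-\|\eta\|^2/2$. Hence

$$W_0(\psi)=2\|\nabla\eta\|^2-\frac{c_d}{2}\|\eta\|^2-\int\big[F(\psi)-F(\gamma_\mu)-F'(\gamma_\mu)\eta\big].$$

Between $\gamma_\mu$ and $\psi$ we have $F''\le C+C|\eta|^{2/d}$. The last integral is therefore at most $C\|\eta\|^2+C\int|\eta|^{2+2/d}$. By the Gagliardo–Nirenberg inequality and $\|\eta\|\le2$, we have $\int|\eta|^{2+2/d}\le C\|\nabla\eta\|\|\eta\|$. It follows that

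$$\|\eta\|_{H^1}^2\le CW_0(\psi). \tag{10}$$

*Step 2: small balls.* Let $\psi$ be supported in $B(a,\varrho)$. Use coordinates $x=\exp_a(\varepsilon t)$ and write the volume as $\varepsilon^de^{\vartheta(t)}dt$. Then $\hat\psi=\varepsilon^{d/2}e^{\vartheta/2}\psi$ is a unit vector in $L^2(\mathbb R^d)$, and $\mathcal W(\psi)=W_0(\hat\psi)+P(\hat\psi)$, where

$$P(h)=\int_{|t|<\varrho/\varepsilon}\Big[2\big|\nabla h-\tfrac12h\nabla\vartheta\big|^2_{g}-2|\nabla h|^2+\Big(\vartheta+\frac{\varepsilon^2}{2}R\Big)h^2\Big]dt .$$

Here $|\cdot|_g$ uses the inverse metric $g^{ij}(\varepsilon t)$. The standard expansions are

$$g^{ij}=\delta^{ij}+\frac{\varepsilon^2}{3}R_{ikjl}t^kt^l+O(\varepsilon^3|t|^3),\qquad \vartheta=-\frac{\varepsilon^2}{6}\mathrm{Ric}(t,t)+O(\varepsilon^3|t|^3).$$

So the quadratic form $P$ has coefficients $O(\varepsilon^2(1+|t|^2))$, and $|P(h)|\le C\varrho^2\|h\|^2_{H^1}$ when $\varepsilon\le\varrho$. For fixed $\varrho$ and bounded $\mu$, Gaussian moments give

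$$P(\gamma_\mu)=\varepsilon^2\Big[\frac{\mathrm{Ric}(\mu,\mu)}6-\frac R3-\frac{\mathrm{Ric}(\mu,\mu)+R}{6}+\frac R2\Big]+O(\varepsilon^3)=O(\varepsilon^3). \tag{11}$$

The four terms come from $g^{ij}$, $\nabla\vartheta$, $\vartheta$ and $R$, in that order.

We claim that for a small fixed $\varrho_1\le\varrho_0/2$:

- (i) If $\varepsilon\le\varrho\le\varrho_1$, then $\mathcal W(\psi)\ge c\delta(\psi)^2-C\varrho^2$.
- (ii) If $\varrho=\varrho_1$ and $\|\psi-G_a\|\le\frac12$, then $\mathcal W(\psi)\ge c\delta(\psi)^2-C\varepsilon^3$.

Take $\eta=\hat\psi-\gamma_\mu$ as in (10). For small $\varrho_1$ we get $\mathcal W(\psi)\ge c\|\eta\|_{H^1}^2-C\varrho^2$. If $\|\eta\|\ge\frac14$, both claims follow because $\delta^2\le2$.

Otherwise $|\mu|\le\varrho/\varepsilon+C$. Put $a'=\exp_a(\varepsilon\mu)$. The distance from $a'$ to $\exp_a(\varepsilon t)$ is $\varepsilon|t-\mu|\,(1+O(\varepsilon^2(|t|^2+|\mu|^2)))$. Therefore $\|\hat G_{a'}-\gamma_\mu\|\le C\varepsilon^2(1+|\mu|^2)$, and

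$$\delta(\psi)\le\|\eta\|+C\varepsilon^2(1+|\mu|^2).$$

This proves (i). In case (ii), $\|\gamma_\mu-\gamma_0\|\le1$, so $\mu$ is bounded. By (11),

$$P(\hat\psi)\ge-C\varepsilon^3-C\varepsilon^2\|\eta\|_{H^1}-C\varrho_1^2\|\eta\|_{H^1}^2 .$$

Together with (10), this proves (ii).

*Step 3: gluing.* Let $\sum\chi_i^2=1$ with $\chi_i\ge0$. Put $m_i=\|\chi_i\psi\|^2$ and $\psi_i=\chi_i\psi/\sqrt{m_i}$, omitting terms with $m_i=0$. The IMS localization formula for the gradient term, together with the definition of relative entropy, gives

$$\mathcal W(\psi)=\sum_im_i\big[\mathcal W(\psi_i)+\mathrm{KL}(\psi_i^2\|\psi^2)\big]-2\varepsilon^2\int\psi^2\sum_i|\nabla\chi_i|^2. \tag{12}$$

We have $\mathrm{KL}(\psi_i^2\|\psi^2)\ge\|\psi_i-\psi\|^2$ and $\delta(\psi)\le\delta(\psi_i)+\|\psi_i-\psi\|$.

First use a partition subordinate to balls of radius $\sqrt\varepsilon$, with $\sum|\nabla\chi_i|^2\le C/\varepsilon$. Claim (i) gives the rough bound

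$$\mathcal W(\psi)\ge c\delta(\psi)^2-C\varepsilon. \tag{13}$$

This proves the proposition when $\delta(\psi)\ge1/10$.

Otherwise choose $a$ attaining $\delta=\delta(\psi)$. Use two pieces, with $\chi_1=1$ on $B(a,\varrho_1/2)$ and $\chi_1$ supported in $B(a,\varrho_1)$. The mass $m_0$ of $\psi^2$ outside the smaller ball is at most $2\delta^2+O(\varepsilon^4)$. Hence $m_1\ge\frac12$, $m_2\le m_0$ and $\|\psi_1-G_a\|\le\delta+2\sqrt{m_0}\le\frac12$. Apply (ii) to $\psi_1$ and (13) to $\psi_2$. Then (12) gives

$$\mathcal W(\psi)\ge c\delta^2-C\varepsilon^3-C\varepsilon m_0 .$$

The last term is absorbed by the first two. ∎

### 1.3 A code that attains the bound

Let $y\in\mathcal X$ and $v=\exp_x^{-1}y=\varepsilon t$. For a smooth symmetric tensor $\Omega$, define

$$p(y|x)=N(x)^{-1}\chi(|v|)^2\exp\Big(-\frac{|v|^2}{2\varepsilon^2}-\frac12\Omega_x(v,v)\Big).$$

The normalizer satisfies $N=(2\pi\varepsilon^2)^{d/2}(1+O(\varepsilon^2))$ in $C^1$. Given $x$, the covariance of $t$ is $g-\varepsilon^2(\Omega+\mathrm{Ric}/3)+O(\varepsilon^3)$. Up to a function of $x$ and negligible cutoff contributions, the score is $\varepsilon^{-1}(t+\varepsilon^2\Omega t+O(\varepsilon^3|t|^2))$. Thus

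$$\varepsilon^2J=g+\varepsilon^2(\Omega-\mathrm{Ric}/3)+O(\varepsilon^3),$$

uniformly for $\Omega$ bounded in $C^1$. Take $\Omega=\mathrm{Ric}/3-C_0\varepsilon g$ with $C_0$ large. The code is then admissible and $S=O(\varepsilon^3)$.

Now use scaled normal coordinates at $y$, and set $\mu=\varepsilon\nabla\log w(y)$. Apart from the cutoff, $\nabla\log(\hat\psi_y/\gamma_\mu)=O(\varepsilon^2(1+|t|))$. So $\|\hat\psi_y-\gamma_\mu\|_{H^1}=O(\varepsilon^2)$. By (9), $W_0(\hat\psi_y)=O(\varepsilon^4)$, and by (11), $P(\hat\psi_y)=O(\varepsilon^3)$. This code therefore has $I=I_0+O(\varepsilon^3)$.

Comparing with (8) and using the proposition, every admissible code satisfies

$$S+c\,\Theta^2\le\Gamma+C\varepsilon^3\le C\varepsilon^2\tau,\qquad \Theta^2:=\mathbb E\,\delta(\psi_Y)^2. \tag{14}$$

This proves Theorem 2(a).

## 2 From posteriors to biases

### 2.1 The decoder

Let $\phi$ be the standard normal density and $\ell(z)=|z|^r$, with $1\le r\le2$.

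**Lemma.** *Suppose $T$ has density $\phi(z)[1+\varepsilon(c_1z+c_3(z^3-3z))]+O(\varepsilon^2e^{-z^2/8})$, with $c_1,c_3$ bounded. Then $\Lambda(\zeta)=\mathbb E\,\ell(T-\zeta)$ is minimized at*

$$\zeta_0=\varepsilon(c_1+(r-2)c_3)+O(\varepsilon^2).$$

*Moreover $\Lambda(\zeta_0+\zeta)-\Lambda(\zeta_0)\ge c\,\zeta^2\max(1,|\zeta|)^{r-2}$.*

*Proof.* The function $\Lambda$ is convex. It has $\Lambda''\ge c$ on $[-2,2]$, because the density is bounded below on compact sets. It also satisfies $\Lambda(\zeta)\ge c|\zeta|^r-C$. Put $m_r=\int z\ell'\phi>0$, so that $\int z^3\ell'\phi=(r+1)m_r$. For bounded $\zeta$,

$$\Lambda'(\zeta)=m_r\big[\zeta-\varepsilon(c_1+(r-2)c_3)\big]+O(\varepsilon^2+\zeta^2).$$

Both claims follow. ∎

Let $a$ lie within $\varrho_0$ of $U$, and put $\lambda=|\nabla f(a)|$. Under $G_a^2$, with the first normal axis along $n$,

$$T=\frac{f(X)-f(a)}{\varepsilon\lambda}=t_1+\frac{\varepsilon}{2\lambda}\nabla^2f(t,t)+O(\varepsilon^2|t|^3).$$

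For small $\varrho_0$ we may use $T$ as a coordinate in place of $t_1$. Integrating out the other coordinates gives the density in the lemma, with $c_1=\Delta f/2\lambda$ and $c_3=\nabla^2f(n,n)/2\lambda$. The estimate under $G_a^2$ is therefore

$$f_0(a)=f(a)+\frac{\varepsilon^2}{2}\big[\Delta f+(r-2)\nabla^2f(n,n)\big](a)+O(\varepsilon^3). \tag{15}$$

For circle-valued $f$, choose $\varrho_0$ so that $f$ varies by less than $1$ on the support of $G_a$. Reports within distance $2$ of $f_0(a)$ then involve no wrapping. All other reports have scaled loss at least $c\varepsilon^{-r}$. So (15) and the growth bound remain valid.

Now let $\|\psi-G_a\|=\delta$. Since $|\psi^2-G_a^2|\le2G_a|\psi-G_a|+(\psi-G_a)^2$,

$$\int(\varepsilon+\operatorname{dist}(a,x))\,|\psi^2-G_a^2|\le C(\varepsilon\delta+\delta^2). \tag{16}$$

We claim that any $L_r$ estimate under $\psi^2$ satisfies

$$|\hat f-f_0(a)|\le C(\varepsilon\delta+\delta^2). \tag{17}$$

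This is trivial unless $\delta$ is small. Put $\zeta=|\hat f-f_0(a)|/\varepsilon\lambda$, $Z=\max(1,\zeta)$ and $V(x)=|f(x)-f_0(a)|/\varepsilon\lambda$. The scaled losses of the two reports differ at $x$ by at most

$$r\zeta(V+Z)^{r-1}\le r\zeta Z^{r-2}(V+Z).$$

Optimality of $\hat f$, the lemma and (16) give

$$c\,\zeta^2Z^{r-2}\le C\zeta Z^{r-2}(Z\delta+\delta^2/\varepsilon).$$

Since $Z\le1+\zeta$ and $\delta$ is small, (17) follows.

### 2.2 Proof of Theorem 2(b) and (c)

Choose $a(y)$ measurably attaining $\delta(\psi_y)$, and define $\bar w=\mathbb E\,G_{a(Y)}^2$. Since $w=\mathbb E\psi_Y^2$, we have $\|\bar w-w\|_1\le2\Theta$. Bayes' rule gives

$$w(x)b(x)=\mathbb E\big[(\hat f(Y)-f(x))\,\psi_Y(x)^2\big].$$

If $a(y)$ is farther than $\varrho_0$ from $U$, then $G_{a(y)}=0$ on $U$ and $\int_U\psi_y^2\le\delta(\psi_y)^2$. For the other responses we use (16) and (17). In $L^1(U)$ we obtain

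$$wb=\mathbb E\big[(f_0(a(Y))-f)\,G_{a(Y)}^2\big]+O(\varepsilon\Theta+\Theta^2). \tag{18}$$

With $v=\exp_x^{-1}a$, differentiation in $x$ gives the following Tweedie-type identities, up to negligible terms:

$$v\,G_a^2=\varepsilon^2\nabla G_a^2,\qquad v\otimes v\;G_a^2=\varepsilon^2g\,G_a^2+\varepsilon^4\nabla^2G_a^2+O(\varepsilon^2|v|^2)\,G_a^2 .$$

Also $f(a)-f(x)=\langle\nabla f,v\rangle+\frac12\nabla^2f(v,v)+O(|v|^3)$. Substitute these and (15) into (18). Writing $h=\Delta f+\frac{r-2}{2}\nabla^2f(n,n)$, we find in $L^1(U)$ that

$$w(kb-b_*)=\langle\nabla f,\nabla(\bar w-w)\rangle+h(\bar w-w)+\frac{\varepsilon^2}{2}\langle\nabla^2f,\nabla^2\bar w\rangle+O\Big(\varepsilon+\frac\Theta\varepsilon+\frac{\Theta^2}{\varepsilon^2}\Big). \tag{19}$$

Multiply by $\xi$ and move the derivatives off $\bar w$ and $w$ by integration by parts. The first three terms contribute $O(\Theta+\varepsilon^2)$. By (14), $\Theta/\varepsilon\le C\sqrt\tau$, and (b) follows.

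For (c), (14) gives $\Theta\le C\varepsilon^{1+\nu'}$ with $\nu'=\min(\nu,\frac12)$. As a mixture of the densities $G_a^2$, the function $\bar w$ satisfies $\|\bar w\|_{W^{N,1}}\le C_N\varepsilon^{-N}$ for every $N$. Interpolation in $L^1$ yields

$$\|\bar w-w\|_{W^{j,1}}\le C_N\,\Theta^{1-j/N}\varepsilon^{-j},\qquad j=1,2.$$

For $N$ large, every term in (19) tends to zero in $L^1(U)$. ∎

### 2.3 Proof of Theorem 2(d)

Use the arc length $\theta$ of $g$, so that the reported stimulus is $x=f(\theta)$ with $f'>0$. In one dimension $P\equiv0$. The proposition therefore holds with $\varepsilon^4$ in place of $\varepsilon^3$. The code of Section 1.3 with $\Omega=-\varepsilon^2g$ is admissible and has $I=I_0+O(\varepsilon^4)$. Consequently $\mathbb E\mathcal W(\psi_Y)\le\Gamma+C\varepsilon^4$.

On the rescaled circle, $G_a$ satisfies the Euler–Lagrange equation of Step 1 up to a negligible error. The argument for (10) thus applies there. If $\delta_1$ is the rescaled $H^1$ norm of $\psi_y-G_{a(y)}$, it gives

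$$\mathbb E\delta_1^2\le C(\Gamma+\varepsilon^4)=o(\varepsilon^3).$$

The posterior mode in the coordinate $x$ maximizes $\psi_y/\sqrt{f'}$. With $G_a$ in place of $\psi_y$, the maximum is at $t_0=-\varepsilon f''(a)/f'(a)+O(\varepsilon^2)$. This gives (15) with $r=-1$.

In rescaled units, the reference function falls from its maximum by at least $c\min(1,|t-t_0|^2)$. By the Sobolev embedding, the perturbation differs between $t$ and $t_0$ by at most $C\delta_1\min(1,|t-t_0|^{1/2})$. For small $\delta_1$, every mode therefore has $|t-t_0|\le C\delta_1^{2/3}$. In all cases,

$$|\hat x-f_0(a)|\le C(\varepsilon\delta_1^{2/3}+\delta_1^2).$$

The right side has expectation $o(\varepsilon^2)$. Using this bound in place of (17), the proof of (c) applies. ∎

### 2.4 Proof of Theorem 1

Again write $x=f(\theta)$, with primes denoting derivatives in arc length. For a smooth function $\omega$, let

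$$p(y|\theta)\propto\chi(|\theta-y|)^2\,\phi(t)\Big[1+\frac\varepsilon2\,\omega(y)(t^3-3t)\Big]^2,\qquad t=\frac{\theta-y}{\varepsilon_1},$$

where $\varepsilon_1=\varepsilon(1+C_0\varepsilon^2)$. Terms of order $\varepsilon$ cancel by parity. So the normalizer is $\varepsilon_1(1+O(\varepsilon^2))$ in $C^1$, and the Fisher information in $\theta$ is $\varepsilon_1^{-2}(1+O(\varepsilon^2))$. For large $C_0$ the code is admissible, with $J=kg(1-O(\varepsilon^2))$. By (9), $\mathcal W(\psi_y)=O(\varepsilon^2)$. Then (8) and the proposition give $\Gamma=O(\varepsilon^2)$.

The posterior of $(f(\theta)-f(y))/\varepsilon f'(y)$ satisfies the lemma with

$$c_1=(\log w)'+\frac{f''}{2f'},\qquad c_3=\omega+\frac{f''}{2f'} .$$

So $\hat x=f(y)+\varepsilon^2f'(y)(c_1+(r-2)c_3)+O(\varepsilon^3)$. Since $\int t(t^3-3t)\phi=0$, we also have $\mathbb E[f(Y)|\theta]=f(\theta)+\frac{\varepsilon^2}2f''(\theta)+O(\varepsilon^3)$. Thus, uniformly,

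$$kb=b_*+(r-2)\,\omega f'+O(\varepsilon).$$

Because $r\ne2$, we can choose $\omega$ to make the limit $b_0$. ∎

## 3 Proof of Theorem 3

### 3.1 An identity for the error

Put $\sigma(x)=\sqrt{4K/g(x)}$. In this section $\psi_y=\sqrt{p(y|x)/p(y)}$, which is a unit vector in $L^2(p\,dx)$. For a report $z$, define

$$Q_z(\psi)=\int\Big[\varepsilon^2\sigma^{s+2}\psi'^2+\big(\varepsilon^{-s}|x-z|^s-E\sigma^s\big)\psi^2\Big]p\,dx .$$

Averaging over responses gives

$$\varepsilon^{-s}\mathbb E|\hat x-X|^s=(E-K)\int\sigma^sp+S+\mathbb E\,Q_{\hat x}(\psi_Y), \tag{20}$$

where now $S=\frac14\int\sigma^{s+2}(g-\varepsilon^2J)\,p\ge0$.

### 3.2 The corrected ground state

Set $x=z+\varepsilon\sigma(z)t$, and evaluate $\sigma$, $\sigma'$ and $\omega:=\sigma(\log p)'$ at $z$. The operator associated with $Q_z$ is

$$L_z=\sigma^s\big[H-E-\varepsilon L_1+O(\varepsilon^2)\big],\qquad L_1=(s+2)\sigma't\,\partial_t^2+(\omega+(s+2)\sigma')\,\partial_t+sE\sigma't .$$

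The remainder is a second-order operator whose coefficients grow polynomially in $t$. Let $h$ be the odd solution of $(H-E)h=tu$. The equation for $u$ gives

$$(H-E)(tu)=-2u',\qquad (H-E)(t^2u')=-(s+4)tu''-sEtu-2u'.$$

Hence $(H-E)v_z=L_1u$ is solved by the odd function

$$v_z=-\frac{s+2}{s+4}\,\sigma'\,t^2u'+\frac{2sE}{s+4}\,\sigma'\,h-\frac12\Big(\omega+\frac{(s+2)^2}{s+4}\,\sigma'\Big)tu. \tag{21}$$

The functions $u$, $h$ and $t^2u'$ are $C^2$. They and their first two derivatives decay faster than any power.

Let $\Phi_z$ be the unit vector proportional to $\chi(|x-z|)(u+\varepsilon v_z)$. Taylor expansion of the smooth coefficients gives

$$\|L_z\Phi_z\|=O(\varepsilon^2),\qquad Q_z(\Phi_z)=\varepsilon^2e(z)+O(\varepsilon^3), \tag{22}$$

for a smooth function $e$ whose value we will not need.

The second eigenvalue of $L_z$ is at least $c$, uniformly in $z$ and small $\varepsilon$. Otherwise, along a sequence, the first two rescaled eigenfunctions would have bounded $H^1$ norms and bounded $s$-th moments. A subsequence would converge in $L^2$ to an orthonormal pair. By lower semicontinuity, $H-E\le0$ on their span, which contradicts the simplicity of $E$.

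By this gap and (22), $\Phi_z$ is within $O(\varepsilon^2)$ of the positive ground state of $L_z$. The lowest eigenvalue is $Q_z(\Phi_z)+O(\varepsilon^4)$. The spectral theorem then gives, for every unit vector $\psi\ge0$,

$$Q_z(\psi)\ge\varepsilon^2e(z)-C\varepsilon^3+c\|\psi-\Phi_z\|^2. \tag{23}$$

Put $\Theta^2=\mathbb E\|\psi_Y-\Phi_{\hat x}\|^2$. The estimate (16) holds with $\Phi_z$ in place of $G_a$, so

$$\mathbb E|\hat x-X|\le C(\varepsilon+\Theta^2). \tag{24}$$

We may therefore replace $\mathbb Ee(\hat x)$ by $\int ep$ when averaging (23). With $\mathcal E_0=(E-K)\int\sigma^sp+\varepsilon^2\int ep$, identity (20) yields

$$\varepsilon^{-s}\mathbb E|\hat x-X|^s\ge\mathcal E_0+S+c\Theta^2-C\varepsilon^3. \tag{25}$$

### 3.3 An observer that attains the bound

Let $u_1=tu'+u/2$, the generator of dilations applied to $u$. It satisfies $\langle u,u_1\rangle=0$ and $\langle u',u_1'\rangle=K$. For a smooth function $\mu$, define

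$$a_z(x)=(\varepsilon\sigma(z))^{-1/2}\chi(|x-z|)\,\big(u+\varepsilon v_z+\varepsilon^2\mu(z)u_1\big)(t).$$

Take $p(z|x)=a_z(x)^2/N(x)$, where $N=\int a_z^2\,dz$, and report $\hat x=z$.

For fixed $x$ and small $\varrho_0$, we can change variables from $z$ to $t$. Both $z$ and the normalized Jacobian are smooth functions of $(x,\varepsilon t)$, and terms of order $\varepsilon$ cancel by parity. Thus $N=1+O(\varepsilon^2)$ in $C^1$, with no contribution from $\mu$ at order $\varepsilon^2$. The Fisher information is

$$J=\frac4N\int(\partial_xa_z)^2\,dz-\Big(\frac{N'}{N}\Big)^2=\frac{g}{\varepsilon^2}\big[1+\varepsilon^2(j+2\mu)+O(\varepsilon^3)\big],$$

where $j$ is a smooth function independent of $\mu$. Choose $\mu=-j/2-C_0\varepsilon$ with $C_0$ large. The code is admissible and $S=O(\varepsilon^3)$.

Its posterior amplitude is $|\Phi_z+\eta_z|$, where $\eta_z$ is $O(\varepsilon^2)$ in the form norm of $Q_z$. Taking absolute values does not change $Q_z$. By (22),

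$$Q_z(\Phi_z+\eta_z)=Q_z(\Phi_z)+2\langle L_z\Phi_z,\eta_z\rangle+Q_z(\eta_z)=\varepsilon^2e(z)+O(\varepsilon^3).$$

Its scaled error is therefore $\mathcal E_0+O(\varepsilon^3)$. Comparing with (25), every observer satisfies

$$S+c\Theta^2\le\Gamma_s+C\varepsilon^3\le C\varepsilon^2\tau. \tag{26}$$

This proves the first assertion of Theorem 3.

### 3.4 The bias

By the analogue of (16),

$$\int\xi bp=\mathbb E\int(\hat x-x)\,\xi(x)\,\Phi_{\hat x}^2\,p\,dx+O(\varepsilon\Theta+\Theta^2).$$

Under $\Phi_z^2p$, the variable $t$ has second moment $M+O(\varepsilon)$ and mean $\varepsilon(\omega M+2\langle tu,v_z\rangle)+O(\varepsilon^2)$. From (21) and $\int t^3uu'=-3M/2$,

$$\omega M+2\langle tu,v_z\rangle=\sigma'Z_s,\qquad Z_s=\frac{4sE\Pi-(s+2)(s-1)M}{s+4}.$$

The inner integral is therefore $-\varepsilon^2[M\sigma^2\xi'+Z_s\sigma\sigma'\xi](\hat x)+O(\varepsilon^3)$. Replace $\hat x$ by $X$ using (24), and integrate by parts:

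$$k\int\xi bp=\int\xi\Big[M\frac{(p\sigma^2)'}{p}-Z_s\sigma\sigma'\Big]p+O\Big(\varepsilon+\frac\Theta\varepsilon+\frac{\Theta^2}{\varepsilon^2}\Big).$$

Since $\sigma^2=4K/g$, the bracket is $b_*$ with the coefficients (5). The bound (26) completes the proof. ∎

## 4 Proof of Corollary 2

The proofs above use admissibility of an arbitrary code only through $S\ge0$. For $g=p^{1/(\alpha+\beta)}$, both versions of $S$ are positive constant multiples of $\int g^{\beta-1}(g-J/k)\,dx$. Convexity and the budget give

$$0\le\int\Big[(J/k)^\beta-g^\beta-\beta g^{\beta-1}(J/k-g)\Big]dx\le\beta\int g^{\beta-1}(g-J/k)\,dx .$$

Thus $S\ge0$ still holds. The comparison codes satisfy $J\le kg$, so they also satisfy the budget. Hence (14), (26) and the bias estimates remain valid.

If the shortfall tends to zero, then so does $S$, and with it the middle integral. For $\beta>1$, strict convexity gives $J/k\to g$ in measure. ∎
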